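# On the Smoothed Complexity of Load Balancing in Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes of a dynamic network hold indivisible units of load, and try to equalize them by local exchanges. Gilbert, Meir, Paz and Schwartzman showed that matching-based algorithms cannot do this in the worst case, but that $\tilde O(n^2/k)$ rounds suffice when about $k$ random edges are flipped in each round. For $1/n\le k\le\sqrt n$ and polynomial total load, we show that the problem splits into three regimes.

Bringing all loads to within $2$ of each other takes $\tilde\Theta(n/k)$ rounds. Perfect balance, i.e., a gap of at most $1$, takes $\Theta(n^2/k)$ rounds against an adaptive adversary. Both lower bounds hold for every *local* algorithm, whose transfers depend on the current graph only through constant-radius neighborhoods, with no limit on message size or on the number of exchanges.

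Against an oblivious adversary, we achieve perfect balance in $\tilde O(n^{3/2}/\sqrt k)$ rounds. This is optimal up to logarithmic factors among local algorithms that are *monotone*, meaning that they send load only to lighter nodes and never increase the total imbalance. All our algorithms are randomized, monotone and matching-based.

## 1 Introduction

In distributed load balancing, processors pass work to their neighbors until all of them hold about the same amount. The problem is hardest when the work consists of indivisible tasks and the links change in every round. On a path with loads $1,2,\dots,n$, no two neighbors can improve their balance. Gilbert, Meir, Paz and Schwartzman [10] proved that an adversary who keeps re-sorting this path stops every matching-based algorithm forever. They also showed that a little random noise removes the obstacle. We ask how long balancing takes once the noise is present.

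**Locality.** Nodes know only their surroundings in the current graph. They exchange short messages with all neighbors, while moving load is more expensive. An algorithm is *matching-based* if a node exchanges load with at most one neighbor per round. Our algorithms obey this restriction, and our lower bounds do not assume it.

**Dynamic networks.** An adversary chooses a connected graph for each round. An *oblivious* adversary chooses all graphs in advance, while an *adaptive* one watches the execution.

**Balance.** The *gap* is the difference between the largest and the smallest load, and the network is *$\tau$-converged* if the gap is at most $\tau$. With integral loads the best possible goal is $\tau=1$, which we call *perfect balance*.

**Smoothed analysis.** In a $k$-smoothed network [6, 11], about $k$ random node pairs are flipped between edge and non-edge before each graph is used. The nodes are not told which edges are random. For $n$ nodes and total load $T$, the algorithm of [10] is $\tau$-converged with high probability after
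$$O\!\left(\frac{n^2}{k}\,\log\frac T\tau\,\log(n\log T)\right)$$
rounds. We know of no better bound for integral loads, for either adversary.

### 1.1 Results

Throughout, $1/n\le k\le\sqrt n$. We address three questions.

1. **Is quadratic time needed for approximate balance?** No. A factor of $n$ can be saved already for $\tau=2$.
2. **Is it needed for perfect balance?** Yes, for every local algorithm, if the adversary is adaptive. This confirms, up to logarithmic factors, the belief expressed in [10] that their bound is tight for perfect balance.
3. **Does this remain true for an oblivious adversary?** No. The exponent drops to $3/2$, and this exponent is optimal for monotone local algorithms.

The table gives the bounds for $T\le\mathrm{poly}(n)$ and constant success probability. The lower bounds for $\tau=1$ use a total load divisible by $n$.

| Goal | Adversary | Upper bound | Lower bound | Lower bound covers |
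|---|---|---|---|---|
| $2\le\tau\le T/(2n)$ | either | $O(\frac nk\log^2 n)$, Thm. 5 | $\Omega(\frac nk)$, Thm. 15 | all local algorithms |
| $\tau=1$ | adaptive | $O(\frac{n^2}k)$, Thm. 6 | $\Omega(\frac{n^2}k)$, Thm. 7 | all local algorithms |
| $\tau=1$ | oblivious | $O(\frac{n^{3/2}}{\sqrt k}\log^3 n)$, Thm. 13 | $\Omega(\frac{n^{3/2}}{\sqrt k})$, Thm. 16 | monotone local algorithms |

#### 1.1.1 Algorithms

For approximate balance, we always pair extreme nodes with a set containing half of the network. A new proposal rule ensures that adversarial edges cannot distract the nodes from the random ones.

Perfect balance then requires the last surplus units to find the last deficits. Waiting for a random edge between them takes $n^2/k$ rounds. Against an oblivious adversary we combine the noise with the adversary's own edges. We first use the noise to scatter the surpluses and deficits, in $\tilde O(n/k)$ rounds, and then let them walk for $n/k$ rounds. On *any* fixed sequence of connected graphs, two such walks from uniform starting points become adjacent with probability $\Omega(\sqrt{n/k}/n)$. Hence $\tilde O(\sqrt{nk})$ repetitions suffice.

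#### 1.1.2 Lower bounds

With two exchanges per round, load can be shifted along a whole path at once, so arguments about individual balancing pairs do not apply. Instead, we reverse short segments of the path at random. The middle edge of a segment cannot tell whether it was reversed, so it cannot tell which way its transfer goes. This yields an oblivious adversary under which a unit of load has no drift, whatever the algorithm does.

### 1.2 Related work

Local load balancing goes back to Cybenko [3]. Dinitz, Fineman, Gilbert and Newport [5] studied continuous loads in dynamic networks without noise, and proved an $\Omega(n^2)$ bound for matching-based algorithms. They introduced smoothed dynamic networks in [6], and Meir, Paz and Schwartzman [11] added fractional noise and adaptive adversaries.

The closest work is [10]. We borrow its repeated gap reduction, its use of $\sum 1/j^2$, and its sorted path. Berenbrink, Friedetzky, Kaaser and Kling [2] showed that averaging uniformly random pairs, with no adversary, reaches gap $2$ in $O(n\log n+n\log T)$ steps. It was suggested in [10] that parts of this might carry over to the smoothed model, and Theorem 5 gives such a result by a different argument.

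Letting tokens follow a virtual balancing process is a familiar idea from static networks [13, 15]. Our walks are Metropolis walks [12], whose hitting and meeting times on dynamic graphs are $O(n^2)$ by Shimizu and Shiraga [14]. Lemma 11 is a short-time counterpart of that bound. Its proof uses the path method of Diaconis and Stroock [4] and the standard bound on degrees along a shortest path. Restricted classes similar to our monotone algorithms appear in [8, 9].

**Recent developments.** Smoothed analysis has since been applied to spreading many messages [7], and the discrepancy of matching-based processes has been sharpened [1]. Neither work treats load balancing in smoothed networks.

## 2 Preliminaries

**Model.** There are $n$ nodes with identifiers, where $n$ is sufficiently large. Node $v$ has a nonnegative integral load $w(v)$, and the total load is $T>\tau$. As in [10], the nodes know $n,k,T,\tau$ and their current neighbors. In a round of our algorithms, each node sends $O(\log n+\log T)$ bits to its neighbors and receives responses. Nodes then propose and accept connections, and the connected pairs, which form a matching, exchange load.

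We write $\Lambda=\log(n\log T)$, and "w.h.p." means with probability at least $1-1/n$. If $n$ divides $T$, perfect balance means that all loads are equal.

**A note on computational models.** Our lower bounds allow much more. Fix a constant $r\ge1$. An algorithm is *local* if the amounts sent across an edge $uv$ are determined by:

- all earlier graphs and loads, and a random string shared by all nodes;
- the labeled subgraph of the current graph induced by the nodes within distance $r$ of $\{u,v\}$.

A node may exchange load with all its neighbors, and sends at most what it holds at the start of the round. This covers every protocol with a constant number of communication steps per round. Constants in the lower bounds depend on $r$.

An algorithm is *monotone* if, in every execution, load is sent only to strictly lighter nodes and $\sum_v|w(v)-T/n|$ never increases. Our algorithms carry out a transfer of $\delta$ units only if the sender's load exceeds the receiver's by at least $\delta$, so they are monotone. This safeguard has no effect unless one of their flooding steps fails.

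**Smoothing of dynamic networks.** In each round, the adversary chooses a connected graph $G$. A number $t\in\{\lfloor k\rfloor,\lceil k\rceil\}$ with mean $k$ is drawn. The round is run on a graph $G'$ that is uniform among the connected graphs within Hamming distance $t$ of $G$. The *flipped pairs* are $F=E(G)\triangle E(G')$, and they *touch* their endpoints.

Adversaries may be randomized. An adaptive adversary sees the whole past, including the loads, but not the current round's noise or coins.

**Lemma 1.** Let $F^*$ be uniform among all sets of at most $t$ node pairs, and let $U$ be the set of pairs outside a fixed spanning tree of $G$.

- (a) For every set $S$, $\Pr[F=S]\le2\Pr[F^*=S]$.
- (b) For every set $S$ of $j\ge1$ pairs, $\Pr[S\subseteq F^*]\le(5k/n^2)^j$.
- (c) Given $t$, every $t$-subset of $U$ equals $F$ with probability at least $\frac14\binom{|U|}t^{-1}$.

*Proof.* Let $N=\binom n2$, and note that $t\le2\sqrt n$. A uniform set of any given size at most $t$ meets the tree with probability at most $2t/n\le1/2$. Sets that avoid the tree preserve connectivity, which gives (a). It also gives $\binom{|U|}t\ge\frac12\binom Nt\ge\frac14\sum_{s\le t}\binom Ns$, and hence (c).

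Given $t$, the probability in (b) is at most $(t/N)^j$. If $k\ge1$ we use $t\le2k$. If $k<1$, the probability is at most $k/N$ for $j=1$ and is zero for $j\ge2$. ∎

## 3 Approximate load balancing

### 3.1 Using the random edges

Our basic step finds a matching between two disjoint sets $A,B$, where each node knows its own membership. Let $H$ be the bipartite graph of the current edges between them.

> **Match$(A,B)$.**
> 1. Nodes announce their membership. Each $b\in B$ responds with its degree $d_b$ in $H$.
> 2. Each $a\in A$ computes $s_a=\sum_{b\sim a}1/d_b$ over its neighbors in $H$. If $s_a>0$, it proposes to one of them, choosing $b$ with probability $1/(d_bs_a)$.
> 3. Each $b$ that receives proposals accepts one.

Let $X$ be the number of matched pairs, and let $\sigma(H)=\sum_{a\in A}\min\{1,s_a\}$.

**Lemma 2.** There is a constant $c>0$ such that, for nonempty $A$ and $B$:

- (a) For every current graph, $\mathbb EX\ge\sigma(H)/2\ge|E(H)|/(2\max\{|A|,|B|\})$.
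- (b) If $A,B$ and $G$ are fixed before the noise is drawn, then $\mathbb EX\ge ck|A||B|/n^2$.

*Proof.* (a) A neighbor $a$ proposes to $b$ with probability at least $q_{ab}=\min\{1,1/s_a\}/d_b$, and $\sum_aq_{ab}\le1$. Proposals are independent, so $b$ is matched with probability at least $\frac12\sum_aq_{ab}$. Summing over $b$ gives $\sigma(H)/2$. If $a$ has degree $d_a$ in $H$, then $s_a\ge d_a/|A|$ and $1\ge d_a/|B|$, which gives the second inequality.

(b) Fix $t\ge1$ and put $\eta=t|A||B|/n^2$. It suffices to show $\mathbb EX=\Omega(\eta)$. Note that
$$\eta\le\min\{|A|,|B|\}\qquad\text{and}\qquad\eta^2\le4|A|.$$
By Lemma 1(c) we may take $F$ to be a uniform $t$-subset of $U$. Write $F=F_0\cup\{e\}$, where $e$ is a uniform element of $F$.

Call a flipped pair $\{a,b\}$ with $a\in A$, $b\in B$ *useful* if $b$ is matched and no other flipped pair touches $b$. At most $X$ pairs are useful, so
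$$2\,\mathbb EX\ge\mathbb E\big[X+t\cdot\mathbf 1_{e\text{ is useful}}\big].$$
The set $F_0$ touches a given node with probability at most $3t/n\le1/8$. So with probability at least $1/2$, it touches at most $|B|/4$ nodes of $B$. Fix such an $F_0$. From now on $H_0,d_b,s_a,\sigma$ refer to $G$ with only $F_0$ flipped.

*Case $\sigma\ge\eta/8$.* At most $n^2/4$ pairs join $A$ and $B$, so $H=H_0$ with probability at least $1/3$. By (a), $X$ has conditional expectation at least $\eta/48$.

*Case $\sigma<\eta/8$.* The set $A'=\{a:s_a\le\eta/(4|A|)\}$ contains at least half of $A$. Fewer than $\eta/8$ nodes have $s_a\ge1$. Hence a node $b$ with $d_b>\eta/4$ contributes more than $1/2$ to $\sum_{a:s_a<1}s_a\le\sigma$, and there are at most $\eta/4\le|B|/4$ such nodes.

Thus at least $|B|/2$ nodes $b$ are untouched by $F_0$ and have $d_b\le\eta/4$. Each has at least $|A|/4$ non-neighbors $a\in A'$, and all these pairs lie in $U\setminus F_0$. So $e$ is such a pair with probability at least $|A||B|/(4n^2)$. In that case $a$ proposes to $b$ with probability
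$$\frac1{1+s_a(d_b+1)}\ge\frac1{1+\eta^2/(16|A|)+\eta/(4|A|)}\ge\frac23 .$$
Therefore $t\Pr[e\text{ is useful}\mid F_0]\ge\eta/6$. ∎

Let $R=\lceil C\Lambda n/k\rceil$ for a large constant $C$, and let $\beta=n^2e^{-ckR/(2n)}\le(n\log T)^{-6}$.

**Lemma 3.** Against an adaptive adversary, flooding a value for $R$ rounds fails with probability at most $\beta$.

*Proof.* Suppose $a<n$ nodes are informed. The number of newly informed nodes is at least the size $X\le a$ of a hypothetical Match between informed and uninformed nodes. The potential $n/a-1$ therefore drops by at least $nX/(2a^2)$. By Lemma 2(b), this is in expectation a $ck/(2n)$ fraction of the potential. The potential starts below $n$, and is at least $1/n$ while positive. Markov's inequality completes the proof. ∎

### 3.2 Our algorithm

For $\tau\ge2$, algorithm **Shrink** runs $\lceil\log_{6/5}(T/\tau)\rceil$ phases of the following form.

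> 1. Flood the minimum load $m$ and the maximum load $M$ for $R$ rounds. If $\psi=M-m\le\tau$, stay idle for the rest of the phase.
> 2. Set $\delta=\lfloor(\psi+1)/4\rfloor$. According to its current load $w$, a node is *top* if $w>M-\delta$, *bottom* if $w<m+\delta$, *low* if $w\le M-2\delta$, and *high* if $w\ge m+2\delta$.
> 3. Repeat $R$ times: one round of Match(top, low), then one round of Match(high, bottom). In each matched pair, the heavier node sends $\delta$ units.

### 3.3 Analysis

**Lemma 4.** A phase that starts with gap $\psi>\tau\ge2$ ends with gap at most $5\psi/6$, except with probability $3\beta$.

*Proof.* Assume both floods succeed. Since $\psi\ge3$, we have $\delta\ge\psi/6$. Since $\psi\ge4\delta-1$, every node is low or high.

After a top node sends, its load lies in $[M-2\delta+1,M-\delta]$, so it is still high but no longer top. The receiver ends in $[m+\delta,M-\delta]$, so it is neither top nor bottom. Rounds of the second type are symmetric. Hence no node ever becomes top or bottom, and no node stops being high in a round of the first type.

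Let $\Pi$ be the number of top nodes times the number of bottom nodes, and consider one repetition of Step 3. If at least $n/2$ nodes are low, the first round removes in expectation a $ck/(2n)$ fraction of the top nodes, by Lemma 2(b). Otherwise at least $n/2$ nodes are high, and they remain high during the first round. The second round then removes in expectation the same fraction of the bottom nodes.

In both cases the expectation of $\Pi$ shrinks by a factor of $1-ck/(2n)$. So $\Pi=0$ at the end, except with probability $\beta$. The gap is then at most $\psi-\delta$. ∎

A union bound over the phases gives the following.

**Theorem 5.** For every $\tau\ge2$, Shrink reaches $\tau$-convergence against an adaptive adversary in $O\big(\frac nk\,\Lambda\log\frac{2T}\tau\big)$ rounds, with probability at least $1-n^{-4}$.

**The continuous case.** As in [10], real loads can be handled by moving only multiples of a base unit. With unit $\tau/3$, the same bound holds for any real $\tau$ with $0<\tau<T$, with $T/\tau$ in place of $T$ in $\Lambda$.

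## 4 Perfect balance against an adaptive adversary

### 4.1 Upper bound

Run Shrink with $\tau=2$, and flood $m$ and $M$ once more. If the gap is still $2$, put $\mu=m+1$. A node has *charge* plus if its load is $\mu+1$, and minus if its load is $\mu-1$. Moving a unit from a plus node to a minus node *cancels* both charges. Let $j$ be the smaller of the numbers of plus and minus nodes. Perfect balance means $j=0$.

**Theorem 6.** Against an adaptive adversary, perfect balance can be reached with probability $9/10$ in $O\big(\frac{n^2}k+\frac nk\Lambda\log T\big)$ rounds.

*Proof.* After the steps above, run Match(plus, minus) in every round and cancel the matched pairs. The potential $\sum_{i=1}^j1/i^2<2$ drops by at least $X/j^2$. By Lemma 2(b), the expected drop is at least $ck/n^2$ while $j>0$. So the expected number of rounds is at most $2n^2/(ck)$, and Markov's inequality applies. ∎

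### 4.2 Lower bound

**Theorem 7.** Suppose $n$ divides $T$ and the initial loads are not all equal. There is an adaptive adversary against which every local algorithm reaches perfect balance within $s$ rounds with probability $O(sk/n^2)$.

We show that each round succeeds with probability $O(k/n^2)$. All our adversaries use private coins and, at most, the current loads. We may therefore fix the shared random string, here and in Section 6.

Let $h=r+1$. A *window* is a set of $2h$ consecutive nodes on a path or ring, and its *central edge* joins its two halves. The view of this edge is exactly the window, and reversing the window leaves the labeled view unchanged. So, *if no flipped pair touches a window, the transfers between the endpoints of its central edge do not depend on whether it was reversed.*

**The adversary.** Let $x(v)=w(v)-T/n$, and write $x(S)$ for the sum over a set $S$. Place the nodes on a path in nonincreasing order of $x$. Cut the path into *blocks* of three windows, with the leftover nodes appended to the last block. Reverse each window independently with probability $1/2$.

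By Lemma 1(a) we may, at the cost of a factor of $2$, replace $F$ by $F^*$, which is independent of the reversals. A disconnected outcome counts as a failure.

For a window $W$, let $\varphi_W$ be the net amount that crosses its central edge when $W$ is untouched, from its originally left half to its originally right half. A block is *dead* if $x=0$ on all its nodes and $\varphi=0$ on its three windows, and is *live* otherwise. This depends on neither the reversals nor the noise. The first and last blocks are live. Let $\lambda$ be the number of live blocks.

**Claim 8.** If $F^*$ leaves $u$ live blocks untouched, the round succeeds with conditional probability at most $(7/8)^{u-1}$.

*Proof.* Take an untouched block other than the last, with windows $W_1,W_2,W_3$. Put
$$\alpha_i=x(\text{left half of }W_i)-\varphi_{W_i},\qquad\alpha_i'=x(\text{right half of }W_i)+\varphi_{W_i},$$
with halves taken before the reversal. The nodes between the central edges of $W_i$ and $W_{i+1}$ exchange load with the outside only through these two edges. Their total deviation after the round is one of $\alpha_i,\alpha'_i$ plus one of $\alpha_{i+1},\alpha'_{i+1}$, as selected by the reversals. Success requires this total to vanish for $i=1,2$.

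Suppose this holds for all eight choices of reversals. Then
$$\alpha_1=\alpha_1'=-\alpha_2=-\alpha_2'=\alpha_3=\alpha_3',$$
so $x(W_1)=-x(W_2)=x(W_3)$. As $x$ is sorted, it vanishes on the block. Then so does $\varphi$, and the block is dead. Hence a live block causes failure with probability at least $1/8$, through its own reversals. ∎

**Claim 9.** Success implies an event $\mathcal B$ that depends only on $F^*$ and has probability $O(\lambda^3k/n^2)$.

*Proof.* We may assume that more than four blocks are dead. Otherwise $\lambda=\Omega(n)$, and the bound is trivial since $k\ge1/n$.

Let $Z$ initially be the set of live blocks. While some unused flipped pair touches a block in $Z$ or adjacent to $Z$, *use* it and add the blocks of both its endpoints to $Z$. Each of the first three used pairs is one of $O(\lambda n)$ candidates, given the earlier ones. By Lemma 1(b), three or more pairs are used with probability
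$$O(\lambda^3k^3/n^3)=O(\lambda^3k/n^2).$$
We include this event in $\mathcal B$.

Otherwise $Z$ contains at most four dead blocks. Split $Z$ into maximal runs of consecutive blocks. A block bordering a run is dead and untouched, so no net load crosses its central edges. Extend each run to the nearest such edges. This leaves its total deviation unchanged, and the extended run exchanges net load with the outside only through used pairs.

Some dead block lies outside $Z$, and it separates all positive deviations from all negative ones. So no run contains both signs, and the first run has a positive total. For the round to succeed, the used pairs must link the first run to a run with a negative total, directly or through one other run.

Call a node *near* if its block is within four blocks of a live block. There are $O(\lambda)$ near nodes. A run either consists of near nodes or has at most four blocks. Hence one of the following holds:

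- A flipped pair joins two near nodes. This has probability $O(\lambda^2k/n^2)$.
- There are distinct flipped pairs $\{a,z\},\{z',b\}$, with $a,b$ near and $z,z'$ within four blocks of each other. This has probability $O(\lambda^2nk^2/n^4)=O(\lambda^2k/n^2)$.

Adding these two events to $\mathcal B$ proves the claim. ∎

*Proof of Theorem 7.* If $\lambda\le8$, Claim 9 suffices. Otherwise, the two claims bound the success probability by
$$(7/8)^{\lambda/2-1}\cdot O(\lambda^3k/n^2)+\Pr[u<\lambda/2].$$
The first term is $O(k/n^2)$. The event $u<\lambda/2$ requires $i=\lceil\lambda/4\rceil\ge3$ flips among the $O(\lambda n)$ pairs that touch live blocks. Its probability is at most
$$\binom{O(\lambda n)}{i}\Big(\frac{5k}{n^2}\Big)^{i}\le\big(O(k/n)\big)^i=O(k/n^2).$$
A union bound over the rounds completes the proof. ∎

The proof does not use integrality, so it also applies to exact equalization of continuous loads.

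## 5 Perfect balance against an oblivious adversary

### 5.1 Our algorithm

We begin as in Section 4.1, so that only plus and minus charges remain. To *mix* a matched pair with parameter $\theta\in[0,1]$, we cancel their charges if they are opposite, and otherwise swap their loads with probability $\theta$.

Let $L=\lceil\sqrt{n/k}\,\rceil\le n$ and $Q=n^5$. The algorithm repeats *epochs* of two stages.

> **Scatter.** Each node keeps two counters. Initially $p(v)=Q$ if $v$ is plus and $q(v)=Q$ if $v$ is minus, and all other counters are $0$.
> 1. Run Shrink on $p$, with $\tau=2$ and with $nQ$ as the bound on the total. Whenever it moves $\delta$ units from $u$ to $v$, mix the real loads of $u,v$ with $\theta=\delta/(p(u)-p(v))$, computed before the move. Also replace $q(u)$ by $\lfloor(1-\theta)q(u)+\theta q(v)\rfloor$, and $q(v)$ symmetrically.
> 2. Do the same with the roles of $p$ and $q$ exchanged.
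>
> **Search.** In each of $L^2$ rounds, every node becomes a *hunter*, a *sender* or a *receiver*, uniformly and independently.
> 1. Run Match(plus hunters, minus hunters), and cancel the matched pairs.
> 2. At the same time, each sender $u$ picks a uniform neighbor $v$. If $v$ is a receiver, $u$ proposes with probability $\min\{1,\deg u/\deg v\}$. A receiver accepts if it gets exactly one proposal. These pairs form the *walk matching*, and they mix with $\theta=1/2$.

An epoch takes $O(\frac nk\log^2n)$ rounds. Define the *length* of an edge as $\ell(uv)=\max\{\deg u,\deg v\}$. Other nodes propose to a given receiver with total probability at most $1/3$. So an edge $e$ belongs to the walk matching with probability at least
$$\frac19\cdot\frac1{\ell(e)}\cdot\frac23\ge\frac1{14\,\ell(e)} .$$

### 5.2 Analysis

We start with an inequality about a single graph. For $g:V\times V\to\mathbb R$ and an edge $e=uv$, put
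$$\mathcal E_{x,e}=\frac{(g(x,u)-g(x,v))^2}{\ell(e)},\qquad\mathcal E(g)=\sum_{x,e}\mathcal E_{x,e}.$$

**Lemma 10.** Consider a connected graph on $n$ nodes and an integer $1\le L\le n$. If $g(x,y)=0$ whenever $x,y$ are equal or adjacent, then
$$n\le50L\,\mathcal E(g)+\frac4L\sum_{x,y}(1-g(x,y))^2 .$$

*Proof.* If $\gamma$ is a path from $y$ to a node $z$ with $g(x,z)=0$, then Cauchy–Schwarz gives
$$g(x,y)^2\le\ell(\gamma)\sum_{e\in\gamma}\mathcal E_{x,e}.\tag{1}$$
Call a node a *hub* if its degree exceeds $L$. Call it *rich* if at least $L$ nodes, including itself, are within $\ell$-distance $16L$ of it, and *poor* otherwise.

*Rich nodes.* For a rich $x$, use $g(x,x)=0$ and (1). The average of $g(x,y)^2$ over the nodes $y$ within $\ell$-distance $16L$ of $x$ is at most $16L\sum_e\mathcal E_{x,e}$. These averages sum to at most $16L\,\mathcal E(g)$.

*Poor nodes.* Let $D$ consist of the first $L$ nodes of a breadth-first search from a poor node $y$. Take a path $y=z_0,\dots,z_j$ with fewest edges to a node of $D$. All neighbors of $z_0,\dots,z_{j-2}$ lie in $D$, and no node is adjacent to more than three nodes of the path. Hence
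$$\sum_{i\le j-2}\deg z_i\le3L .$$
If $D$ had no hub, each such path would have degree sum at most $5L$ and length at most $10L$, making $y$ rich.

So $D$ contains a hub. Let $c_y$ be the first one, and let $\gamma_y$ be such a path to it. The other nodes of $\gamma_y$ are not hubs, and their degrees sum to at most $4L$. They are therefore within $\ell$-distance $8L$ of $y$, and $\ell(\gamma_y)\le9\deg c_y$. Every neighbor $x$ of $c_y$ has $g(x,c_y)=0$. By (1), the average of $g(x,y)^2$ over these neighbors is at most
$$9\sum_x\sum_{e\in\gamma_y}\mathcal E_{x,e}.$$

An edge that lies on any such path has an endpoint that is not a hub. This endpoint is within $\ell$-distance $8L$ of every $y$ whose path uses the edge. Those nodes are poor and within $16L$ of each other, so there are fewer than $L$ of them. The averages for poor nodes thus sum to at most $9L\,\mathcal E(g)$.

We now have $n$ averages, each over at least $L$ pairs, and each pair occurs in at most two of them. Applying $1\le2g^2+2(1-g)^2$ inside every average and summing gives the lemma. ∎

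**Lemma 11.** Fix any sequence of $L^2$ connected graphs, where $1\le L\le n$. Place two walkers on independent uniform nodes. In each round draw a walk matching, and let each walker independently cross its matching edge, if it has one, with probability $1/2$. With probability $\Omega(L/n)$, the walkers are equal or adjacent at the start of some round.

*Proof.* Kill the pair at the first such time, and let $\kappa$ be $n^2$ times the probability that it is killed. Let $f_i(x,y)$ be $n^2$ times the probability that the pair is alive and at $(x,y)$ after round $i$, so $f_0\equiv1$. Let $g_i$ be $f_{i-1}$ with the entries of the pairs that are equal or adjacent in round $i$ set to zero. Then
$$f_i=\mathbb E[(P\otimes P)g_i],$$
where $P$ is the orthogonal projection that averages over the edges of the walk matching. All these functions take values in $[0,1]$, and
$$\sum_{x,y}(1-g_i(x,y))^2\le\sum_{x,y}(1-g_i(x,y))\le\kappa .$$

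Let $\mathcal E_i$ refer to the graph of round $i$. Averaging two numbers reduces their sum of squares by half their squared difference. With Jensen's inequality, this gives
$$\|f_i\|^2\le\mathbb E\|(I\otimes P)g_i\|^2\le\|g_i\|^2-\frac{\mathcal E_i(g_i)}{28}\le\|f_{i-1}\|^2-\frac{\mathcal E_i(g_i)}{28}.$$
Also $n^2-\|f_{L^2}\|^2\le2\kappa$. So some round has $\mathcal E_i(g_i)\le56\kappa/L^2$. Applying Lemma 10 to that round gives $n=O(\kappa/L)$, that is, $\kappa/n^2=\Omega(L/n)$. ∎

Next we handle all charges at once.

**Lemma 12.** Against an oblivious adversary, an epoch that starts with $j$ charges of the rarer sign makes $\Omega(jL/n)$ cancellations in expectation.

*Proof.* Assume $j\ge1$. At the start of the epoch, place on each node a *particle* carrying that node's charge. When a pair mixes, swap its particles with probability $\theta$, whether or not it cancels. Hunters do not move particles. A particle keeps its charge until it is cancelled.

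Let $A_0$ and $B_0$ be the initially plus and minus particles, and let $J=\max\{|A_0|,|B_0|\}$. Two particles *meet* if they mix with each other during Scatter, or are adjacent at the start of a Search round. Let $Y$ be the number of pairs in $A_0\times B_0$ that meet, and let $Z$ be the number of cancellations.

**Scattering.** The *schedule* consists of the graphs, the counters, and the mixing pairs with their parameters. It does not depend on the swap coins of this epoch, because the adversary is oblivious. Given the schedule, each particle is a Markov chain, and by induction over Scatter,
$$Q\sum_{x\in A_0}\Pr[x\text{ is at }v]\ge p(v),\qquad Q\sum_{y\in B_0}\Pr[y\text{ is at }v]\ge q(v).$$
Indeed, both sides undergo the same convex combinations, and the counters are only rounded down.

With probability at least $1/2$, both runs of Shrink succeed. The first brings $p$ to gap $2$, and the second cannot lower the minimum of $p$. Rounding during the first run, which has fewer than $n^3$ rounds, removes less than $n^4$ from the total of $q$. So at the end of Scatter, for all $v$,
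$$p(v)\ge\frac{Q|A_0|}{2n},\qquad q(v)\ge\frac{Q|B_0|}{2n}.\tag{2}$$

**Meetings.** Given the schedule, particles $x\in A_0$ and $y\in B_0$ use different coins until they first mix with each other. Until then they can be coupled with two independent chains. The independent chains can become equal only after occupying the two ends of a mixing pair, which is a meeting. So if they are equal or adjacent at the start of a Search round, then $x$ and $y$ meet.

Condition on a Scatter schedule satisfying (2), and on the graphs of Search. The walk matchings still have their prescribed distribution. Summed over $x$ and $y$, the independent chains begin Search with mass at least $|A_0||B_0|/(4n^2)$ on every pair of nodes. By Lemma 11,
$$\mathbb EY=\Omega(|A_0||B_0|L/n)=\Omega(jJL/n).$$

**Cancellations.** At most $2JZ$ pairs of $A_0\times B_0$ contain a particle that is cancelled during the epoch. Any other pair that meets is adjacent, with both charges intact, in some Search round.

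Let $Y_i$ be the number of plus–minus edges in Search round $i$. Each joins two hunters with probability $1/9$. By Lemma 2(a), this round has at least $Y_i/(18J)$ cancellations in conditional expectation. Therefore
$$\mathbb EY\le2J\,\mathbb EZ+\sum_i\mathbb EY_i\le20J\,\mathbb EZ,$$
and the lemma follows. ∎

**Theorem 13.** Against an oblivious adversary, perfect balance can be reached w.h.p. in
$$O\!\left(\frac{n^{3/2}}{\sqrt k}\log^3n+\frac nk\,\Lambda\log T\right)$$
rounds.

*Proof.* The second term pays for reaching gap $2$. By Lemma 12, each epoch multiplies $\mathbb Ej$ by $1-\Omega(L/n)$. So $j=0$ w.h.p. after $O(\frac nL\log n)$ epochs, each of $O(\frac nk\log^2n)$ rounds. ∎

## 6 Lower bounds for an oblivious adversary

### 6.1 The shuffled ring

Divide the positions of a ring into $\nu=\lfloor n/(2h)\rfloor$ consecutive *boxes*. Each has size $2h$, except for one whose size is in $[2h,4h)$. At each boundary, the last $h$ positions of one box and the first $h$ of the next form a window. In every round the adversary does the following:

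1. It permutes the nodes within each box uniformly and independently.
2. It reverses each window independently with probability $1/2$.

The resulting ring is $G$, and the next round starts from these positions.

A *token* sits on a node and crosses at most one edge per round. The probability that it crosses a given edge is determined locally, as in Section 2. A round is *disturbed* for the token if a flipped pair touches a node within ring distance $r+1$ of it. By Lemma 1, this has probability $O(k/n)$ given $G$. In an undisturbed round, the token moves as it would on $G$ without noise.

**Lemma 14.** In a round where a token stays or crosses an edge of $G$, its box index changes by at most $1$. If the round is run on $G$ without noise, the change has mean zero, given the past and the current boxes.

*Proof.* After Step 1, the token lies in the window at the left end of its box, or in the one at the right end, with equal probabilities. If it lies in neither, one move cannot take it out of its box.

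Suppose it lies in a window $W$. It ends in one of the two boxes that meet $W$, since leaving $W$ through an outer edge does not change its box. Its final box is thus the box of its own half of $W$, or of the other half if it crosses the central edge.

Given Step 1, the probability of this crossing does not depend on the reversal of $W$. The reversal assigns the two halves to the two boxes uniformly. So the token ends in each of them with probability $1/2$, and the contributions of the left and right windows cancel. ∎

**Theorem 15.** Let $\tau\le T/(2n)$, and let all the load start on one node. On the shuffled ring, every local algorithm reaches $\tau$-convergence within $s$ rounds with probability $O(sk/n)$.

*Proof.* Follow a random unit of load as a token. At node $u$, it crosses an edge with probability equal to the fraction of $w(u)$ sent across it. Given the execution, its position is distributed in proportion to the loads.

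Call a box *far* if it is at least $\nu/4$ boxes from the starting box. Until the first disturbed round, the token's displacement agrees with a martingale whose steps have size at most $1$, by Lemma 14. By Kolmogorov's inequality, the token reaches a far box within $s$ rounds with probability at most
$$O(sk/n)+16s/\nu^2=O(sk/n).$$
The far boxes contain at least $n/3$ nodes. At the first time of $\tau$-convergence, each of these holds at least $T/(2n)$, so the token is in a far box with conditional probability at least $1/6$. ∎

### 6.2 Perfect balance

**Theorem 16.** Let one node start with load $\mu+1$, one with $\mu-1$, and all others with $\mu\ge1$. There is an oblivious adversary against which every monotone local algorithm needs $\Omega(n^{3/2}/\sqrt k)$ rounds to reach perfect balance with probability $1/2$.

*Proof.* Let $u$ and $v$ be the current plus and minus nodes. A *contact* is a round in which their closed neighborhoods in $G'$ intersect.

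Without a contact, load can only go from $u$ to its neighbors, and to $v$ from its neighbors. The total deviations of the two closed neighborhoods remain $+1$ and $-1$. Since the total imbalance cannot grow, $u$ sends at most one unit and $v$ receives at most one. So the two charges move as tokens, and perfect balance requires a contact.

**The adversary.** Let $L=\varepsilon\sqrt{n/k}$ for a small constant $\varepsilon\le1$. Then $L$ is large and $k/n\le1/L^2$. The implicit constants below do not depend on $\varepsilon$ until it is chosen at the end.

The adversary runs the shuffled ring from a uniformly random arrangement. After each round, with probability $\rho=C_1/L^2$, it *resets* to a new uniformly random arrangement. The constant $C_1$ is chosen below.

**The potential.** Let $x\in\{0,\dots,\nu-1\}$ be the difference of the charges' box indices modulo $\nu$, and put
$$\phi(x)=e^{-x/L}+e^{-(\nu-x)/L}.$$
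The values of $\phi$ sum to $O(L)$, so a uniformly random arrangement has $\mathbb E\phi=O(L/n)$.

Stop at the first contact, or when a round would begin with $x\notin[5,\nu-5]$. Let $\Phi=1$ after a contact and $\Phi=\phi(x)$ otherwise, frozen upon stopping. Once we stop, $\Phi\ge1/2$.

Consider a round with $x\in[5,\nu-5]$. There can be no contact in $G$ itself. We split the expectation of $\Phi$, before the reset, into three parts.

- *The round is undisturbed for both charges.* Then $x$ changes as in a noiseless round, by an amount $\xi$ with $|\xi|\le2$ and mean zero. This contributes at most $\mathbb E\phi(x+\xi)\le\cosh(2/L)\,\phi(x)$.

- *The round is disturbed, but there is no contact and no charge crosses a flipped pair.* Then $x$ changes by at most $2$. This contributes at most $O(k/n)\,e^{2/L}\phi(x)=O(1/L^2)\,\phi(x)$.

- *There is a contact, or a charge crosses a flipped pair.* Let $u',v'$ be the new positions of the charges. In case of a contact, let instead $u'=v'$ be a node in both closed neighborhoods. Then $\Phi\le\phi(\mathrm{box}(u')-\mathrm{box}(v'))$. Either exactly one of $\{u,u'\},\{v,v'\}$ is flipped, leaving at most three choices for the other new position, or they are two distinct flipped pairs. Summing over $u',v'$ with Lemma 1, this contributes
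$$O(k/n^2)\cdot O(L)+O(k^2/n^4)\cdot O(nL)=O(kL/n^2).$$

Choose $C_1$ so that the first two parts total at most $(1+\rho)\phi(x)$. The reset multiplies them by $1-\rho$, and adds at most $\rho\cdot O(L/n)$. So the expected increase of $\Phi$ in a round is
$$O(kL/n^2+\rho L/n)=O(1/(nL)).$$
Hence we stop within $s$ rounds with probability at most
$$2\,\mathbb E\Phi=O\!\left(\frac Ln+\frac s{nL}\right).$$
Since $L\le\varepsilon n$, this is $O(\varepsilon)$ for $s\le\varepsilon nL$. A small enough $\varepsilon$ makes it less than $1/2$. ∎

Monotonicity was used only to show that the charges move as tokens. The same bound therefore holds for bringing any two locally controlled tokens within distance two of each other.

## 7 Discussion

With one random edge per round and polynomial total load, gap $2$ takes nearly linear time. Closing the last unit of the gap takes $\Theta(n^2)$ rounds against an adaptive adversary. Against an oblivious one it takes $\tilde\Theta(n^{3/2})$ rounds for monotone local algorithms. Thus noise removes the impossibility result of [10], but a quadratic barrier for perfect balance survives, and that barrier depends on adaptivity.

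We have not proved Theorem 16 for non-monotone algorithms. Such an algorithm may deliberately create new pairs of charges, and the two-token analysis then no longer applies. For general local algorithms and polynomial $T\ge2n$, the oblivious complexity of perfect balance lies between $\Omega(n/k)$ and $\tilde O(n^{3/2}/\sqrt k)$. Can creating imbalance on purpose lead to faster balancing?

Noise levels $k>\sqrt n$ also remain open. The assumption $k\le\sqrt n$ is used in Lemma 2, to find enough useful edges in a constant number of communication steps, and in the proof of Theorem 7.
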